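# The Price of an Error for Virtual Threshold Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Maass and Warmuth learn unions of $k$ boxes in $\{1,\dots,n\}^d$, for fixed $d$, by running Winnow with one virtual variable per box. They state a bound of $O(kd\log n+z)$ mistakes on sequences with $z$ errors. We ask what one error really costs, and find that the answer depends on the noise-free term of the bound.

If that term may grow like $k^{1+\varepsilon}$, their algorithm pays $\Theta(\varepsilon^{1-d})$ mistakes per error. In the plane it pays $2/\varepsilon+O(1)$. Hence the stated bound fails for the algorithm in every dimension $d\ge2$. The same trade-off limits reductions to any other set of $2^{k^{o(1)}}$ virtual variables. These results are unconditional.

We then show that every polynomial-time learner with a noise-free term $k^{1+o(1)}\,\mathrm{polylog}\,n$ pays an unbounded price per error, already in the plane. This result rests on a new pseudorandomness hypothesis for a planted constraint problem.

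## 1 Introduction

We study how much noise an efficient on-line learner of geometric concepts can absorb. In the model of Littlestone [Lit88] the learner sees one instance at a time, guesses its label, and is then told the label. Each wrong guess is a *mistake*. An example whose label disagrees with the target concept is an *error*. We seek bounds of the form $M+Rz$, where $z$ is the number of errors, and we call $R$ the *price* of an error.

Maass and Warmuth [MW95] reduce geometric learning problems to learning disjunctions of exponentially many virtual variables, and they simulate Winnow on these variables in polynomial time. For unions of $k$ boxes in fixed dimension this gives $O(kd\log n)$ mistakes without noise. Their Theorem 7 also claims the bound $O(kd\log n+z)$ with noise. Such a bound is attainable in unlimited time, by Weighted Majority [LW94] over all concepts.

The proof of the noisy bound has a gap. It treats an error in the instance as one error in the virtual variables. This is valid for a single box. But a wrongly labeled point that lies in $j$ boxes of a union corrupts $j$ relevant variables, so the argument gives only the price $O(k)$. What is the true price?

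Say that a learner has *price $R$ at exponent $1+\varepsilon$* if, for all $k$, $n$, targets and sequences, its expected number of mistakes is at most
$$Rz+O\!\left(k^{1+\varepsilon}(\log n)^{O(1)}\right).$$
We prove that, as $\varepsilon\to0$, the best price for the algorithm of [MW95] is $\Theta(\varepsilon^{1-d})$, with constants depending only on $d$. For $d=2$ and $\varepsilon<1/3$ the infimum over tunings lies between $2\lceil1/\varepsilon\rceil-4$ and $2\lceil1/\varepsilon\rceil$. Thus a constant price is available at every exponent above one, but not at exponent one. Changing the virtual variables does not improve the order of this trade-off, even if the new variables are not geometric and cannot be simulated efficiently.

Our last results concern arbitrary efficient learners. Under the hypothesis stated in Section 6, their price at exponent $1+\varepsilon$ is
$$\Omega\!\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),$$
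even for rectangles in the plane. The proof arranges the rectangles through a point as a nearly critical branching process. For negative examples the process is left alone and usually dies out. For positive examples a planted structure keeps it alive, and an efficient learner cannot tell the two cases apart.

**Earlier work:** Noise for discretized geometric concepts was considered in [BGGM94], where the mistake bounds have $d$ in the exponent. We know of no earlier determination of the price at nearly linear mistake bounds.

Several of our tools are borrowed. The upper bound uses range-tree decompositions [Ben80]. Boxes of equal volume and many shapes appear in the lower bounds of Roth [Rot54] and Chazelle [Cha90]. The function $\psi$ of Section 2 is a simple case of the moment matching used for monomials in [FGRW12], and its use in Section 5 resembles the pattern matrix method [She11].

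**Other learning models:** Daniely, Linial and Shalev-Shwartz [DLS13] used random constraint problems to show that efficient agnostic PAC learning of halfspaces over sparse vectors needs more examples than inefficient learning. We follow their plan of turning a learner into a test against random labels. Their theorem concerns small additive excess error in growing dimension. Our construction gives a conditional gap in dimension two, and the gap survives every constant approximation factor.

**Outline of the paper:** Sections 2 and 3 fix notation and recall the algorithm. Section 4 determines its price. Section 5 treats arbitrary virtual variables and Section 6 arbitrary efficient learners. One counting argument is deferred to the appendix.

## 2 Preliminaries

Let $X_n=\{1,\dots,n\}$ and $k,n\ge2$. A *box* is a product of $d$ intervals of $X_n$, and $\mathcal U_k$ is the class of unions of at most $k$ boxes. The *depth* of a family of boxes is the largest number of them with a common point. Unless stated otherwise, hidden constants may depend on the parameters that a theorem declares fixed.

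In [MW95] an example is charged the number of coordinates that must change to make its label correct. For a target that is neither empty nor everything, the total charge lies between $z$ and $dz$. So the two ways of counting agree up to a constant factor.

For $T\ge2$ define $\psi:\{0,1\}^T\to\mathbf Z$ by
$$
\psi(\pi)=\begin{cases}1&\text{if $\pi$ contains exactly one 1},\\ -(T-1)&\text{if }\pi=(0,\dots,0),\\ -1&\text{if }\pi=(1,\dots,1),\\ 0&\text{otherwise.}\end{cases}
$$
We have $\sum_\pi\psi(\pi)=0$ and $\sum_\pi\psi(\pi)\pi_s=0$ for each index $s$. Hence the Fourier expansion of $\psi$ has no terms of degree below two:
$$\psi(\pi)=\sum_{|S|\ge2}\hat\psi(S)\,(-1)^{\sum_{s\in S}\pi_s}.\tag{2.1}$$

Our indices will be *shapes*. For $t>d\ge2$, a shape is a vector $s=(s_1,\dots,s_d)$ of positive integers with sum $t$. There are $T=\binom{t-1}{d-1}$ shapes. Every set $S$ of at least two shapes satisfies
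$$\sum_{i=1}^d\max_{s\in S}s_i\ge t+1.\tag{2.2}$$

## 3 Winnow over All Boxes

The algorithm of [MW95] has $v=n^{2d}$ variables, one for each tuple $(a_1,\dots,a_d,b_1,\dots,b_d)$. A variable is active on $x$ if $a_i\le x_i\le b_i$ for all $i$. All weights start at 1, and the prediction is 1 exactly when the active weight is at least a threshold $\Theta$. After a wrong prediction of 0 the active weights are multiplied by $\alpha>1$ (a *promotion*). After a wrong prediction of 1 they are divided by $\alpha$ (a *demotion*).

We call this algorithm *box Winnow*. After $r$ mistakes a trial can be simulated in $O((r+1)^{2d})$ arithmetic steps [MW95]. The standard analysis [Lit88, Lit91] gives the following bound.

**(3.1)** *Fix $\alpha>1$, and let $\Theta=v/K$ with $1\le K\le v$. Suppose the target is the union of at most $K$ boxes of depth at most $D$, where $D\ge1$. Then box Winnow makes at most $(1+\alpha)Dz+O(K\log n)$ mistakes.*

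We repeat the argument because we need its constant. Let $P$ be the number of promotions. A promotion adds less than $(\alpha-1)\Theta$ to the total weight, and a demotion removes at least $(1-1/\alpha)\Theta$. So there are at most $\alpha P+\alpha K/(\alpha-1)$ demotions.

No weight ever exceeds $\alpha\Theta$. Hence the sum of $\log_\alpha w$ over the weights $w$ of the target boxes is at most $K(1+\log_\alpha\Theta)$. On a correctly labeled example, a promotion raises this sum by at least 1 and a demotion leaves it unchanged. On an error, a promotion leaves it unchanged and a demotion lowers it by at most $D$. Thus $P\le K(1+\log_\alpha\Theta)+Dz$, which proves (3.1).

## 4 The Price of an Error When the Variables Are Boxes

The bound (3.1) applies to every representation of the target, and the algorithm need not know which one we choose. We can therefore lower the depth by using more boxes.

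**Theorem 1:** *Fix $d\ge2$, $\alpha>1$ and $0<\varepsilon\le1$. With a suitable threshold, box Winnow learns $\mathcal U_k$ with at most*
$$(1+\alpha)\left\lceil\frac{d-1}{\varepsilon}\right\rceil^{d-1}z+O(k^{1+\varepsilon}\log n)$$
*mistakes. With another threshold it makes $O(k\log n+k^\varepsilon z)$ mistakes.*

**Proof:** Let $t\ge1$ and $B=\lceil(2k)^{1/t}\rceil$. On each of the first $d-1$ axes, the sides of the target boxes determine fewer than $2k$ bounded segments. Make these consecutive leaves of a complete $B$-ary tree of height $t$, and identify each node with the union of its leaves.

A *run* is a union of consecutive siblings. Every side of a target box is a union of at most $2t$ runs, two per level. Hence it is also a union of at most $2Bt$ non-root nodes. A coordinate lies in at most $t$ non-root nodes and in at most $tB^2$ runs.

Split each target box into pieces $Q\times I$, where $Q$ is a product of $d-1$ non-root nodes and $I$ is the last side of the box. For each $Q$, merge intersecting intervals $I$. Every point now lies in at most one piece for each $Q$. We obtain at most $k(2Bt)^{d-1}$ boxes of depth at most $t^{d-1}$. Using runs in place of nodes gives at most $k(2t)^{d-1}$ boxes of depth at most $(tB^2)^{d-1}$.

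Apply (3.1), with $K$ the smaller of $v$ and the bound on the number of boxes. The first representation with $t=\lceil(d-1)/\varepsilon\rceil$ gives the first claim. The second with $t=\lceil2(d-1)/\varepsilon\rceil$ gives the other. ∎

The next theorem bounds from below the mistakes that the algorithm actually makes. By a *tuning* we mean any $\alpha$ and $\Theta$ with
$$1+k^{-c}\le\alpha\le k^c,\qquad v/k^c\le\Theta\le v,$$
for a constant $c$. This covers the choices in [MW95] and in Theorem 1. A tuning may depend on $k$, $n$ and $z$.

**Theorem 2:** *Fix $t>d\ge2$ and $c\ge1$, and let $T=\binom{t-1}{d-1}$. For infinitely many $k$ there are $n$ and $z$ with $\log n=O(\log^{d+1}k)$ and $z=\Theta(k^{1+1/t})$ such that the following holds. For every tuning, some target in $\mathcal U_k$ and some sequence with $z$ errors force box Winnow to make at least $2Tz$ mistakes.*

Take $t=\lceil1/\varepsilon\rceil-1$, for $\varepsilon$ small enough that $t>d$. Then $\varepsilon<1/t$, so a term $k^{1+\varepsilon}(\log n)^{O(1)}$ is $o(z)$. The price at exponent $1+\varepsilon$ is therefore at least
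$$2\binom{\lceil1/\varepsilon\rceil-2}{d-1}.$$
Together with Theorem 1 this gives the estimates in the introduction. Since $T$ is unbounded, box Winnow does not satisfy the bound $O(kd\log n+z)$ for any $d\ge2$.

**Proof of Theorem 2:** We build a sequence whose positive and negative examples nearly cancel inside every box at all times. We then place it where Winnow sees only this cancellation.

*The target.* Let $B$ be large and $N=2^TB^t$. Consider an axis $i$, a real $u_i\in[0,1)$, and a vector $\omega_i$ containing one bit $\omega_{i,s}$ per shape $s$. For $j=1,\dots,t$, write down the $j$th base-$B$ digit of $u_i$, followed in a fixed order by the bits $\omega_{i,s}$ with $s_i=j$. Read this string as a mixed-radix integer
$$x_i(u_i,\omega_i)\in\{0,\dots,N-1\}.$$
For fixed $\omega_i$ it is nondecreasing in $u_i$. The $d$ coordinates together form a point $x(u,\omega)$. Its *pattern* $\pi(\omega)\in\{0,1\}^T$ is given by
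$$\pi_s=\omega_{1,s}\oplus\dots\oplus\omega_{d,s}.$$

The target $C$ consists of the points with nonzero pattern. For a shape $s$, fix in each coordinate $i$ the prefix ending with the bit $\omega_{i,s}$. This partitions the cube $\{0,\dots,N-1\}^d$ into at most $2^{dT}B^t$ boxes on which $\pi_s$ is constant. Hence $C\in\mathcal U_k$ for $k=T2^{dT}B^t$.

*The sequence.* Halton [Hal60] constructed a sequence in $[0,1)^d$ with the following property. For every $h\ge2$ and every box, the number of the first $h$ points in the box differs from $h$ times its volume by $O(\log^dh)$.

Each of the first $B^{t+1}$ points $u$ of this sequence yields a block of examples. For each $\omega$, the block contains $|\psi(\pi(\omega))|$ copies of $x(u,\omega)$, labeled positive or negative according to the sign of $\psi(\pi(\omega))$. Every pattern arises from equally many $\omega$. So a block has constant length and equally many labels of each kind. We order it so that the labels alternate, starting with a positive one.

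The only errors are the examples with pattern $(1,\dots,1)$. Thus the sequence has length $m=\Theta(B^{t+1})$ and exactly $z=m/(2T)$ errors.

*Cancellation.* The *signed count* of a box is its number of positive examples minus its number of negative ones. We claim that, for every prefix of the sequence, every box has signed count at most $L=O(\log^dB)$ in absolute value.

Let the box be $I_1\times\dots\times I_d$, which we may assume lies in the cube. The set of $u_i$ with $x_i(u_i,\omega_i)\in I_i$ is an interval. Call its length $f_i(\omega_i)$. After $h$ blocks the signed count is
$$h\sum_\omega\psi(\pi(\omega))\prod_{i=1}^df_i(\omega_i)+O(\log^dB).\tag{4.1}$$

Flipping $\omega_{i,s}$ can change the comparison of $x_i$ with an endpoint of $I_i$ only if the first $s_i$ digits of $u_i$ equal the corresponding digits of that endpoint. So the flip changes $f_i$ by at most $2B^{-s_i}$. Pairing terms along the best bit in a nonempty set $S$ gives
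$$\Big|\sum_{\omega_i}(-1)^{\sum_{s\in S}\omega_{i,s}}f_i(\omega_i)\Big|\le2^TB^{-\max_{s\in S}s_i}.$$
Now substitute (2.1) into (4.1). The sum for each $S$ factors over the axes, and by (2.2) it is $O(B^{-t-1})$. As $h\le B^{t+1}$, the first term of (4.1) is $O(1)$. An incomplete block contributes another $O(1)$, which proves the claim.

*Forcing the mistakes.* Take $L\ge1$ to be an integer, and let $n=2k^{c'L}$ for a large integer constant $c'$. Given a tuning, let $r\ge0$ be least such that
$$\theta:=\alpha^{-r}\Theta\le v/5^d.$$
Then $\alpha^r\le5^d\alpha$ and $\theta\ge v/k^{O(1)}$.

Translate the construction by $p=(p_1,n/2,\dots,n/2)$. Call a variable *large* if its box contains the whole translated cube. The number of large variables is
$$v_0=\prod_{i=1}^dp_i(n-p_i-N+2).$$
As $p_1$ goes from 1 to $n/2$, this number moves from at most $v/n$ to at least $v/5^d$, in steps of at most $v/n$. The interval $[\alpha^{-3/4}\theta,\alpha^{-1/4}\theta]$ has length and left endpoint at least $v/k^{O(1)}$. So we can choose $p_1$ with $v_0$ in this interval.

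Precede the sequence with $r$ extra copies of its first example, which is positive and correctly labeled. We show by induction that every example causes a mistake. If all earlier examples did, the weight of each box is $\alpha$ raised to its signed count. At most $2dNv/n$ variables meet the cube without being large. For large $c'$ their total weight is at most
$$2dN\alpha^{L+r}v/n<(1-\alpha^{-1/4})\Theta.$$

When a positive example arrives, the large variables have signed count at most $r$. Their total weight is at most $\alpha^{-1/4}\Theta$, so the prediction is 0. When a negative example arrives, their signed count is $r+1$. Their total weight is at least $\alpha^{1/4}\Theta$, so the prediction is 1. Hence there are at least $m=2Tz$ mistakes. ∎

## 5 The Price of an Error When the Variables Are Arbitrary

One might hope to repair the reduction with richer variables, such as unions of several boxes, or with weighted gates in place of disjunctions.

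Let $\varphi_1,\dots,\varphi_v$ be any Boolean functions on $X_n^d$. A *gate for $C$* is a sum $F=\sum_jw_j\varphi_j$ with $w_j\ge0$, such that $F\ge1$ on $C$ and $F\le1/2$ elsewhere. Its *weight* is $\sum_jw_j$ and its *height* is $\max F$. For a disjunction, the weight is the number of variables and the height is the largest number of them that one error can corrupt. These are the quantities $K$ and $D$ of (3.1).

**Theorem 3:** *Fix $t>d\ge2$ and let $T=\binom{t-1}{d-1}$. For large $B$, put $n=B^t$ and $k=TB^t$. For every family of $v\ge2$ Boolean functions on $X_n^d$ there is a $C\in\mathcal U_k$ such that each gate for $C$ of height at most $T/2$ has weight $\Omega(k^{1+1/t}/\log^Tv)$.*

Thus, as long as $\log v=k^{o(1)}$, weight $O(k^{1+\varepsilon})$ requires height $\Omega(\varepsilon^{1-d})$. Boxes already achieve this height by the proof of Theorem 1.

**Proof:** For each shape $s$, cut axis $i$ into $B^{s_i}$ equal intervals. This gives $B^t$ cells per shape. Select all $k$ cells independently with probability $1/2$, and let $C$ be the union of the selected ones. Let $\pi(x)\in\{0,1\}^T$ record which cells through $x$ are selected. Write $\mathbf E_x$ for the average over $X_n^d$, and put
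$$Y_j=\mathbf E_x[\varphi_j(x)\psi(\pi(x))].$$

By (2.1), $Y_j$ is a multilinear polynomial of degree at most $T$ in the random signs that encode the selection. A monomial consists of one cell for each shape in a set $S$ with $|S|\ge2$. Its coefficient is $\hat\psi(S)\,\mathbf E_x[\varphi_j1_P]$, where $P$ is the intersection of these cells. For fixed $S$ the sets $P$ partition the domain, and by (2.2) each has measure at most $B^{-t-1}$. Summing the squared coefficients gives
$$\|Y_j\|_2^2=O(B^{-t-1})\cdot\mathbf E_x\varphi_j.$$

Bonami's inequality [Bon70] states that such a polynomial satisfies $\|Y_j\|_p\le(p-1)^{T/2}\|Y_j\|_2$ for $p\ge2$. Take $p=2+\ln v$, apply Markov's inequality to $|Y_j|^p$, and use a union bound. With probability at least $1-e^{-2}$, all $j$ satisfy
$$|Y_j|\le A\sqrt{\mathbf E_x\varphi_j},\qquad\text{where } A^2=O(B^{-t-1}\log^Tv).\tag{5.1}$$

Two random points share a cell with probability at most $TB^{-t}$. So by Chebyshev's inequality, with probability $1-o(1)$ every pattern occupies a fraction $2^{-T}+o(1)$ of the domain. Fix a selection that has this property and satisfies (5.1).

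Let $F$ be a gate for $C$ of weight $W$ and height at most $T/2$. The definition of $\psi$ gives
$$\mathbf E_x[F\,\psi(\pi)]\ge2^{-T}\Big(T-\frac{T-1}2-\frac T2\Big)-o(1)=2^{-T-1}-o(1).$$
By (5.1) and the Cauchy–Schwarz inequality, the same average is at most
$$A\sum_jw_j\sqrt{\mathbf E_x\varphi_j}\le A\sqrt{W\,\mathbf E_xF}\le A\sqrt{WT}.$$
Hence $W=\Omega(A^{-2})$. ∎

## 6 The Price of an Error When the Learner Is Arbitrary

A learner is *efficient* if its time per trial is polynomial in $k$, $\log n$ and the number of trials so far. It may be randomized and may use any hypotheses. Since Weighted Majority has a constant price at exponent one, a lower bound must be computational. We first describe the problem that we assume to be hard.

Fix a prime $q$ and a noise rate $0<\eta<1$. Consider the Reed–Solomon code consisting of the vectors
$$(a,\ a+b,\ a+2b,\ \dots,\ a+(q-1)b,\ b),\qquad a,b\in\mathbf F_q,$$
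with coordinates numbered $0,\dots,q$. Any two coordinates of a random codeword are independent and uniform. Yet *every codeword has a zero coordinate*.

A *word* is a string $w$ of length $2q$ over an alphabet of size $G$. For $j=0,\dots,q$, its $j$th *window* is $(j;w_{j+1},\dots,w_{j+q})$. A secret table $\sigma$ assigns independent uniform elements of $\mathbf F_q$ to all windows.

Given a list of words, draw an independent vector $u\in\mathbf F_q^{q+1}$ for each entry. This vector is a uniform codeword with probability $1-\eta$ and a uniform vector otherwise. The *planted tag* of the word $w$ has coordinates
$$\tau_j=\sigma(\text{$j$th window of }w)-u_j.$$

A few words overlap so much that their tags are visibly related, and we discard them. The *excess* of a set $S$ of list entries is $(q+1)|S|$ minus the number of distinct windows in $S$. We call $S$ *connected* if it is connected under the relation of sharing a window. An entry is *bad* if it lies in a connected set $S$ with $|S|\le G^{1/16}$ and excess at least $5|S|/4$. All other entries are *good*. The appendix proves two facts.

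**(6.1)** *In a list of at most $G^{q+1/16}$ independent uniform words, each entry is bad with probability $o(1)$ as $G\to\infty$.*

**(6.2)** *In every list, the planted tags of any $G^{1/16}$ or fewer good entries are independent and uniform. Every nontrivial Fourier coefficient of the joint distribution of the good tags has absolute value at most $(1-\eta)^{G^{1/16}}$.*

Call a list *$a$-secure* if no circuit of size $G^a$ distinguishes the planted tags of its good entries from independent uniform tags with advantage above $G^{-a}$.

**Window Hypothesis:** *For every prime $q$, every $0<\eta<1$, every $a>0$, all sufficiently large $G$, and every $M\le G^{q+1/16}$, a list of $M$ independent uniform words is $a$-secure with probability at least $1-G^{-a}$.*

If the $q+1$ windows were independent indices, this would be a planted constraint problem with a pairwise uniform distribution. Such problems are widely believed to be hard at low density; see [FPV18, KMOW17] for lower bounds in restricted models. The version with windows is new, and we do not derive it from the usual one.

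Fact (6.2) rules out linear tests and low-degree polynomial tests, but this is only evidence. There are algebraically structured expanders that pass such tests and are nevertheless easy [BLRS26, HS26]. For this reason we assume hardness only for random lists.

**Theorem 4:** *Assume the Window Hypothesis. For every $R\ge2$ there is an $\varepsilon=R^{-O(R)}$ such that no efficient learner for unions of $k$ rectangles in the plane has price $R$ at exponent $1+\varepsilon$.*

The same follows for every $d\ge2$ by restricting the examples to a plane. Under the hypothesis, therefore, no efficient algorithm attains the noisy bound of [MW95, Theorem 7].

**Proof:** Choose a prime $q$ between $32R$ and $64R$, and put $\eta=q^{-2}$. Define
$$t_0=0,\qquad g_h=16(t_{h-1}+2),\qquad t_h=t_{h-1}+qg_h\qquad(h=1,\dots,q).$$
Then $t:=t_q=2(16q+1)^q-2$. Let $\varepsilon=1/(t+1)$, and suppose that an efficient learner has price $R$ at exponent $1+\varepsilon$. Below, $H$ tends to infinity and $G_h=H^{g_h}$.

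*The rectangles.* Take a complete $(q+1)$-ary tree of height $q$. To each node we attach a partition of the square $\{0,\dots,H^t-1\}^2$ into rectangular *cells*. A cell is specified by prefixes of the base-$H$ expansions of the two coordinates. The root has a single cell.

Let $\nu$ be a node of height $h\ge1$, and let $(x,y)$ be a point in a cell of $\nu$. After the prefixes that specify the cell, read the next $q$ base-$G_h$ digits $x_1,\dots,x_q$ of $x$ and $y_1,\dots,y_q$ of $y$. The *word of the point at $\nu$* is
$$y_q\cdots y_1\,x_1\cdots x_q.$$
The cells of the $j$th child of $\nu$ are obtained by also fixing $x_1,\dots,x_j$ and $y_1,\dots,y_{q-j}$. Within one cell of $\nu$, they correspond exactly to the possible $j$th windows. A node of height $h$ has $H^{t-t_h}$ cells of equal size, and no coordinate is read beyond its $t$ digits.

*The points.* Draw $H^{t+1}$ independent uniform points. Each cell of each internal node gives a list, formed by the words of its points. Conditioned on which points fall into the cell, these words are independent and uniform.

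At height $h$ the expected length of a list is
$$H^{t_h+1}=G_h^{\,q+1/16}/H.$$
There are $O(H^t)$ lists. By Chernoff's bound, with probability $1-o(1)$ none of them is longer than the corresponding $G_h^{\,q+1/16}$. By (6.1), the expected fraction of points that are bad in some list is $o(1)$. By the hypothesis and a union bound, for any constant $a>t$ all lists are $a$-secure with probability $1-o(1)$.

We can therefore fix the points so that all lists are $a$-secure and $m\ge H^{t+1}/2$ points are good in all their lists. We keep only these $m$ points.

Give each list its own secret table. Equivalently, give every cell of every non-root node an independent uniform *value* in $\mathbf F_q$. A point receives a planted tag at each internal node. Together these form its *full tag* $\tau$, which has one coordinate $\tau_\mu$ for every non-root node $\mu$.

Different lists have independent tags, so we may replace them by uniform tags one list at a time. It follows that a circuit of size $H^a$ distinguishes planted full tags from uniform ones with advantage at most
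$$O(H^{t-a})=o(1).\tag{6.3}$$

*The examples.* The number $Q$ of possible full tags depends only on $q$. Place $Q$ copies of the square side by side in $X_n^2$, where $n=QH^t$, and index them by the full tags.

Given full tags for the $m$ points, we form one example per point. Its label is a fair coin. If the label is 0, we replace the full tag by a fresh uniform one. The instance is the point itself, placed in the copy indexed by its resulting tag.

Suppose first that the given tags are uniform. Then the labels are independent of all instances. The learner's number of mistakes is binomial with parameters $m$ and $1/2$, so it is below $m/3$ with probability $o(1)$.

*The target.* Now suppose that the given tags are planted. For a point in copy $\tau$, call a non-root node $\mu$ *open* if the cell of $\mu$ containing the point has value $\tau_\mu$. Let $C$ consist of the points for which some path from the root to a leaf has all its non-root nodes open.

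A cell of a leaf lies inside one cell of each ancestor. So in each copy, $C$ is a union of leaf cells. Hence $C\in\mathcal U_k$ for
$$k=Q(q+1)^qH^t=O(H^t).$$

Consider an example with label 1. The $j$th child of a node is open exactly when the vector $u$ drawn at that node has $u_j=0$. If $u$ is a codeword, some child is open. Walking down from the root, we reach a leaf except with probability at most $q\eta=1/q$.

Consider an example with label 0. Its nodes are open independently with probability $1/q$. Let $\rho_h$ be the probability that an open path of length $h$ descends from a node of height at least $h$. Then $\rho_0=1$, the sequence is nonincreasing, and inclusion–exclusion gives
$$\rho_{h+1}=1-\Big(1-\frac{\rho_h}q\Big)^{q+1}\le\Big(1+\frac1q\Big)\rho_h-\frac{\rho_h^2}2+\frac{\rho_h^3}6\le\Big(1+\frac1q\Big)\rho_h-\frac{\rho_h^2}3.$$
Suppose $\rho_q>6/q$. Then $\rho_{h+1}\le\rho_h(1-\rho_h/6)$ for all $h<q$, and so $1/\rho_{h+1}\ge1/\rho_h+1/6$. This gives $1/\rho_q>q/6$, a contradiction. Thus an example with label 0 lies in $C$ with probability at most $6/q$.

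*The distinguisher.* The expected number of errors with respect to $C$ is at most $4m/q$. Since $\varepsilon t<1$, we have $k^{1+\varepsilon}(\log n)^{O(1)}=o(m)$. So on planted tags the learner's expected number of mistakes is at most
$$4Rm/q+o(m)\le m/8+o(m).$$
By Markov's inequality it makes fewer than $m/3$ mistakes with probability at least $5/8-o(1)$.

Counting the mistakes therefore distinguishes planted tags from uniform ones with constant advantage. After its random choices are fixed, this test is a circuit of size $H^{O(1)}$, with an exponent independent of $a$. For large $a$ this contradicts (6.3). ∎

To count errors as in [MW95], add to $C$ one point in a new column. The target is then neither empty nor everything, and Section 2 applies.

The construction also works for independent examples. For a distribution on labeled points, let $\mathrm{opt}$ be the least error probability of a concept in $\mathcal U_k$. Without a time bound, $O(k\log n)$ examples suffice to reach error $\mathrm{opt}+1/20$.

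**Theorem 5:** *Assume the Window Hypothesis, and let $R$ and $\varepsilon$ be as in Theorem 4. No polynomial-time algorithm using $O(k^{1+\varepsilon}(\log n)^{O(1)})$ independent examples in the plane returns, for every distribution and with probability at least $2/3$, an efficiently evaluable hypothesis with error at most $R\cdot\mathrm{opt}+1/20$.*

**Proof:** Run such an algorithm on the uniform distribution over the $m$ examples above, and compute the error of its hypothesis. For planted tags, Markov's inequality gives $R\cdot\mathrm{opt}\le3/8$ with probability at least $2/3$. So the error is below $0.45$ with probability at least $4/9$.

For uniform tags the algorithm sees only $o(m)$ labels, and the others are independent fair coins. Its error is $1/2\pm o(1)$ with probability $1-o(1)$. This again contradicts (6.3). ∎

## 7 Conclusions

A reduction to Winnow inherits robustness to noise only to the extent that the target variables do not overlap. For unions of boxes, the overlap can be made constant by increasing the number of boxes by any fixed power of $k$. Theorems 2 and 3 show that the resulting trade-off is the right one for this method.

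For general efficient learners in the plane, a gap remains between our conditional lower bound $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ and the upper bound $O(1/\varepsilon)$. It is also open whether Theorem 4 follows from a standard assumption.

The treatment of noise in [MW95, Theorem 4], where $k$ is constant and $d$ varies, deserves the same scrutiny. Take $n=2$ and the union of a nontrivial conjunction with the box $\{x:x_0=2\}$, where $x_0$ is a new coordinate. On instances with $x_0=1$, every wrong label is repaired by changing one coordinate. The bound stated there would therefore learn conjunctions in polynomial time at a constant price per wrong label. We know of no algorithm with that guarantee; compare [ABS10].

## References

[ABS10] P. Awasthi, A. Blum and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. *COLT*, 2010.

[Ben80] J. L. Bentley. Multidimensional divide-and-conquer. *Commun. ACM* 23, 1980.

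[BGGM94] N. H. Bshouty, P. W. Goldberg, S. A. Goldman and H. D. Mathias. Exact learning of discretized concepts. Technical Report WUCS-94-19, 1994. Journal version in *SIAM J. Comput.* 28, 1998.

[BLRS26] J. Błasiok, P. Lou, A. Rosen and M. Sudan. Expanders meet Reed–Muller: easy instances of noisy $k$-XOR. arXiv:2604.04188, 2026.

[Bon70] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 1970.

[Cha90] B. Chazelle. Lower bounds for orthogonal range searching, I and II. *J. ACM* 37, 1990.

[DLS13] A. Daniely, N. Linial and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NIPS*, 2013.

[FGRW12] V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.* 41, 2012.

[FPV18] V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* 47, 2018.

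[Hal60] J. H. Halton. On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals. *Numer. Math.* 2, 1960.

[HS26] I. M. Hair and A. Sahai. Expanding codes with polynomial stretch. arXiv:2604.10479, 2026.

[KMOW17] P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

[Lit91] N. Littlestone. Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. *COLT*, 1991.

[LW94] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

[MW95] W. Maass and M. K. Warmuth. Efficient learning with virtual threshold gates. Technical Report UCSC-CRL-95-37, 1995. Journal version in *Information and Computation* 141, 1998. Our comments refer to the report.

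[Rot54] K. F. Roth. On irregularities of distribution. *Mathematika* 1, 1954.

[She11] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40, 2011.

## Appendix: Proofs of (6.1) and (6.2)

**Proof of (6.1):** Fix an entry of the list. A connected set that makes it bad has some size $s$ with $2\le s\le G^{1/16}$. Order this set so that the fixed entry comes first and every later entry shares a window with an earlier one. Let $r_i\ge1$ be the number of windows of the $i$th entry that occur earlier. The excess is $e=r_2+\dots+r_s\ge5s/4$.

There are at most $2^{(q+1)s}$ ways to choose the positions of the shared windows. Fix one such choice. For the $i$th entry there are at most $G^{q+1/16}$ choices of its place in the list. There are at most $s^{r_i}\le G^{r_i/16}$ choices of earlier entries for its shared windows.

Windows in $r_i$ different positions cover at least $q+r_i-1$ letters. So, given the earlier words, the required equalities hold with probability at most $G^{-(q+r_i-1)}$. The product of these three factors over $i=2,\dots,s$ is
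$$G^{\frac{17}{16}(s-1)-\frac{15}{16}e}\le G^{-7s/64}.$$
Hence the entry is bad with probability at most $\sum_{s\ge2}(2^{q+1}G^{-7/64})^s=o(1)$. ∎

**Proof of (6.2):** A Fourier character assigns a vector $\lambda_w\in\mathbf F_q^{q+1}$ to each good entry $w$. Let $S$ be the set of entries with $\lambda_w\ne0$. Suppose that $S$ is nonempty and that the character has nonzero expectation.

Averaging over the vectors $u$ shows that each $\lambda_w$ is orthogonal to the code, and that the expectation has absolute value at most $(1-\eta)^{|S|}$. By pairwise independence, each nonzero $\lambda_w$ then has at least three nonzero coordinates.

Averaging over $\sigma$ shows that the coefficients belonging to any one window sum to zero. So a window that carries $\ell>0$ nonzero coefficients has $\ell\ge2$, and it contributes at least $\ell-1\ge\ell/2$ to the excess of $S$. Thus $S$ has excess at least $3|S|/2$.

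Excess is additive over connected components, so some component of $S$ satisfies the same inequality. Its entries are good, which forces it to have more than $G^{1/16}$ elements. Hence $|S|>G^{1/16}$, and both assertions follow. ∎
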